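# On recovering the best truncation parameter of orthogonal polynomial mixing density estimators

Claude

*Autonomous unpublished manuscript*

The orthogonal polynomial estimator of a mixing density $g$ in a discrete exponential family depends on a truncation parameter. We ask whether the data can identify the truncation that minimizes the *realized* integrated squared error. We assume that the parameter interval is bounded, and that $g$ is square integrable and not concentrated on the lowest quarter of the interval. For Poisson and negative binomial mixtures we construct a rule whose risk is at most $1+\delta$ times the expected smallest loss, plus $O(1/n)$, for every $\delta>0$. No smoothness is required. If the expansion of $g$ is infinite and its tail decays regularly, the rule returns the loss minimizing truncation exactly, with probability tending to one. This is possible because the error in each estimated coefficient can be read off from the later ones. For the Conway–Maxwell–Poisson families $q(x)=(x!)^{-\gamma}$ these results hold when $\gamma<2$. When $\gamma\ge2$ and the loss is unweighted, every estimator loses a factor of order $\log n$ against the best truncation at some $g$, and this order is attained.

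*Key words:* Control variates, discrete exponential family, mixing density, oracle inequality, severely ill-posed problem.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from

$$f(x;g)=\int_0^{\theta^*}C(\theta)q(x)\theta^xg(\theta)\,d\theta,\qquad x=0,1,2,\dots,\tag{1}$$

where $q(x)>0$ is known, $1/C(\theta)=\sum_xq(x)\theta^x$, and $g$ is an unknown probability density. Throughout, $\theta^*<\infty$.

Orthogonal polynomial estimators of $g$ go back to Walter and Hamedani (1989). Loh and Zhang (1995) showed that they attain, or nearly attain, the logarithmic minimax rate. For Poisson mixtures, Hengartner (1997) found the exact rate and Roueff and Rydén (2005) proved asymptotic minimax efficiency over certain classes. Comte and Genon-Catalot (2015) gave adaptive Laguerre estimators for Poisson mixtures on the half line.

For a given $g$ these estimators are very sensitive to the truncation. In Table 2 of Loh and Zhang (1995), with $n=1000$, the risk is $0.020$ at the best truncation and $0.48$ and $0.33$ at its two neighbours. Those authors proposed a data-driven choice and compared it with the best one by simulation. Their theorem, however, gives a worst case rate that a deterministic choice also attains. We know of no result on whether the best truncation for the actual $g$ can be matched. We ask this, and also whether one can find the best truncation for the actual *sample*.

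General theory suggests a negative answer. Asymptotically exact selection is possible in regression [Li (1987)] and in mildly ill-posed problems [Cavalier, Golubev, Picard and Tsybakov (2002)], where many coefficients share the variance. In (1) the variances grow at least geometrically. In Gaussian sequence models with such growth, adaptation costs a logarithmic factor [Tsybakov (2000), Golubev (2004, 2010)]. Even in direct density estimation, the loss minimizing bandwidth can be estimated only slowly [Hall and Marron (1987)].

We show that the answer is nevertheless positive for Poisson and negative binomial mixtures, under the assumptions on $g$ stated in Sections 2 and 4. For families with regular ratios $q(x)/q(x-1)$, the answer changes when $x^2q(x)/q(x-1)$ crosses the order $(\log x)^2$.

Section 2 recalls the estimators and lists the assumptions. Section 3 constructs estimates of the errors of their coefficients. Section 4 gives the selection rule, its oracle inequality and the exact recovery theorem. Section 5 treats the families in which a logarithmic factor is lost. The proofs are collected in the Appendix.

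We write $\|g\|^2=\int g^2w$ for a weight $w$, and $P_nu=n^{-1}\sum_iu(X_i)$, $Eu=E_gu(X_1)$. A nonnegative sequence $\varepsilon_j$ is called *negligible* if $j^k\varepsilon_j\to0$ for every $k$.

## 2 Orthogonal polynomial estimators and their oracles

Replacing $\theta$ by $\theta/\theta^*$ and $q(x)$ by $q(x)(\theta^*)^x$, we take $\theta^*=1$. Let $w:(0,1)\to(0,\infty)$ be measurable, with $w_0=C^2/w$ integrable. The choice $w=1$ is always allowed. Let $p_j(\theta)=\sum_{x\le j}k_{j,x}\theta^x$, $k_{j,j}>0$, be the orthonormal polynomials for $w_0$. Put $\lambda_j(x)=k_{j,x}/q(x)$ for $x\le j$, and $\lambda_j(x)=0$ otherwise.

If $\|g\|<\infty$, the function $h=wg/C$ has coefficients $h_j=\int hp_jw_0=E\lambda_j$. The estimators studied by Loh and Zhang (1995) are

$$\hat g_m=(C/w)\sum_{j\le m}\hat h_jp_j,\qquad \hat h_j=P_n\lambda_j.\tag{2}$$

Write $\xi_j=\hat h_j-h_j$, $\sigma_j^2=E\lambda_j^2$, $v_j=\sigma_j^2-h_j^2$ and $T_m=\sum_{j>m}h_j^2$. The loss and the risk of $\hat g_m$ are

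$$L_m=\|\hat g_m-g\|^2=\sum_{j\le m}\xi_j^2+T_m,\qquad R_m=EL_m=\sum_{j\le m}\frac{v_j}n+T_m.\tag{3}$$

Let $m_n^*$ be the smallest minimizer of $R_m$, and put

$$R^*=\min_{m\ge0}R_m,\qquad L^\circ=\inf_{m\ge0}L_m.$$

Since $EL^\circ\le R^*$, the second benchmark is the more demanding one.

We assume throughout that, for some constant $D\ge1$,

$$\frac{q(x-1)}{q(x)}\sim r_x^2\quad(x\to\infty),\qquad 1\le r_1\le r_2\le\cdots,\qquad r_{2x}\le Dr_x.\tag{4}$$

In particular $r_x$ grows at most polynomially. The decisive quantity is

$$\rho_x=x/r_x.$$

It is of order $x$ for the negative binomial family, $x^{1/2}$ for the Poisson family, and $x^{1-\gamma/2}$ for the Conway–Maxwell–Poisson family.

For $1/4<b<1$ and $M>0$, let $\mathcal G=\mathcal G(b,M)$ be the set of probability densities on $(0,1)$ with

$$\|g\|\le M,\qquad \int_b^1C(\theta)g(\theta)\,d\theta\ge1/M.\tag{5}$$

Every density of finite norm that is not concentrated on $(0,1/4]$ lies in such a class. None of our rules uses $b$ or $M$.

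## 3 Estimating the errors of the coefficients

In this section and the next we suppose that

$$\rho_x/\log x\to\infty.\tag{6}$$

The motivation is as follows. Beyond the best truncation the $\hat h_i$ are mostly noise, but this noise is strongly correlated with the errors of the earlier coefficients. Small multiples of $\hat h_{j+1},\hat h_{j+2},\dots$ can therefore serve as control variates for $\hat h_j$.

To obtain the multiples we use a Bernstein polynomial of a step function. Let $a=1/(4D^4)$. For $j\ge1$ let $\nu_j=\lceil(\rho_j\log j)^{1/2}\rceil$ and

$$\varphi_j(\theta)=\sum_{i=\nu_j}^{2\nu_j}\binom{2\nu_j}{i}\Big(\frac{1+s}2\Big)^i\Big(\frac{1-s}2\Big)^{2\nu_j-i},\qquad s=a\Big(a+\frac\theta{r_j}\Big).\tag{7}$$

Put $\nu_0=0$, $u_0=\lambda_0$ and

$$u_j=\lambda_j+\sum_{i=j+1}^{j+2\nu_j}e_{j,i}\lambda_i,\qquad e_{j,i}=\int_0^1(\varphi_j-1)p_jp_iw_0.\tag{8}$$

These functions depend on neither $n$ nor $g$.

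**Proposition 1** *Suppose (4) and (6) hold. There is a negligible sequence $\varepsilon_j$ such that, for all $j\ge1$ and $g\in\mathcal G$,*

$$(Eu_j-h_j)^2\le\varepsilon_jT_j,\qquad Eu_j^2\le\varepsilon_j\sigma_j^2.$$

Thus the statistic $\hat h_j-P_nu_j$ estimates the error $\xi_j$, with mean squared error at most $\varepsilon_j(T_j+\sigma_j^2/n)$.

## 4 Estimating the best truncation parameter

Let $\hat\sigma_j^2=P_n\lambda_j^2$ and $\tau_j=j^2\hat\sigma_j/\sqrt n$. Let $\tilde h_j$ be the point of $[\hat h_j-\tau_j,\hat h_j+\tau_j]$ nearest to $P_nu_j$. Since $L_m=\|g\|^2+\sum_{j\le m}\hat h_j(\hat h_j-2h_j)$, we estimate the loss and the risk, up to an additive constant, by

$$U_m=\sum_{j\le m}\hat h_j(\hat h_j-2\tilde h_j),\qquad V_m=\sum_{j\le m}\Big(\frac{\hat\sigma_j^2}n-\tilde h_j^2\Big).\tag{9}$$

Let $N=N_n$ be the largest $m$ with $nq(m)\ge4^m$, or $0$ if there is none. Put $\pi_m=(m+1)^{-7}\hat\sigma_m^2/n$ and define

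$$\hat m=\arg\min_{0\le m\le N}(U_m+\pi_m),\qquad \tilde m=\arg\min_{0\le m\le N}V_m,$$

taking the smallest minimizer in case of ties. Note that for large $m$ the penalty $\pi_m$ is far smaller than the estimated variance.

**Theorem 1** *Suppose (4) and (6) hold. For each $\delta>0$ there is a constant $K_\delta$ such that*

$$E_gL_{\hat m}\le(1+\delta)\,E_g\inf_{m\ge0}L_m+K_\delta/n,\qquad\forall n\ge1,\ g\in\mathcal G.\tag{10}$$

*If $g\in\mathcal G$ and $h$ is not a polynomial, then $L_{\hat m}/L^\circ\to1$ in probability and $\limsup_n E_gL_{\hat m}/R^*\le1$.*

Under a mild condition on the expansion, the minimizer itself is recovered.

**Theorem 2** *Suppose (4) and (6) hold. Let $g\in\mathcal G$ satisfy, for some integer $\kappa\ge1$ and all large $j$,*

$$0<T_{j+\kappa}\le(1-j^{-\kappa})T_j.\tag{11}$$

*(a) Then $P_g(L_{\hat m}<L_m\text{ for every }m\ne\hat m)\to1$.*

*(b) There is a set $S_g$ of sample sizes with $\sum_{n\in S_g}1/n<\infty$ such that $P_g(\tilde m=m_n^*)\to1$ as $n\to\infty$ outside $S_g$.*

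REMARK 1. The set $S_g$ consists of the sample sizes at which two risks are nearly tied. No such set is needed in (a), because the randomness of the loss makes near ties unlikely.

REMARK 2. Condition (11) holds if $|h_j|\asymp j^{-\alpha}$ with $\alpha>1/2$, or if $|h_j|\asymp\exp(-cj^\alpha)$ with $c,\alpha>0$. It allows bounded runs of vanishing coefficients.

EXAMPLE. Take $C(\theta)=1-\theta$, $w=1$ and $g=1$, as in Table 1 of Loh and Zhang (1995). Here $T_m$ is the minimum of $\int_0^1Q^2$ over polynomials $Q$ of degree at most $m+1$ with $Q(1)=1$. Expansion in Legendre polynomials gives $T_m=(m+2)^{-2}$, so both theorems apply.

## 5 Families with a logarithmic price

We now show that (6) cannot be weakened much, even if arbitrary estimators and a much larger remainder are allowed. For $0<\beta\le1$ define

$$\Pi_n(\beta)=\inf_{\hat g}\sup_{g\in\mathcal G}\frac{E_g\|\hat g-g\|^2}{R^*(g)+n^{-\beta}},$$

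where $\hat g$ ranges over all estimators.

**Theorem 3** *Suppose (4) holds.*

*(a) Let $\check m$ minimize $\sum_{j\le m}(120\,\hat\sigma_j^2n^{-1}\log n-\hat h_j^2)$ over $m\le N$. There is a constant $K$ with $E_gL_{\check m}\le KR^*\log n$ for all $n\ge2$ and $g\in\mathcal G$.*

*(b) Suppose $C/w$ is integrable and $M$ is so large that the density proportional to $C/w$ lies in $\mathcal G(b,M/2)$. Fix $0<\beta\le1$. If $\rho_x/\log x\to0$, then $\Pi_n(\beta)\ge(\log n)^{1-o(1)}$. If $\rho_x$ is bounded, then $\Pi_n(\beta)\asymp\log n$.*

Theorems 1 and 3 give the following dichotomy.

**Corollary 1** *Consider the family $q(x)=(x!)^{-\gamma}$, $\gamma>0$, on a bounded interval. Let $w=1$, let $M$ be sufficiently large, and let $0<\beta<1$. Then*

$$\limsup_n\Pi_n(\beta)\le1\quad\text{if }\gamma<2,\qquad\qquad\Pi_n(\beta)\asymp\log n\quad\text{if }\gamma\ge2.$$

REMARK. The boundary case $\rho_x\asymp\log x$ and the case $\theta^*=\infty$ are not settled here. The constants in (7) were chosen for ease of proof, and we make no claim about moderate sample sizes.

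## 6 Appendix

Fix $\Lambda\in(1,4b)$. Unless stated otherwise, the positive constants $c,K$, the negligible sequences $\varepsilon_j$ and the meaning of "large" are uniform over $g\in\mathcal G$. They may change from line to line.

We use the following classical facts [Szegő (1975), Chapter III]. The zeros of $p_j$ lie in $(0,1)$ and interlace with those of $p_{j+1}$. Moreover

$$\theta p_j=\alpha_{j+1}p_{j+1}+\beta_jp_j+\alpha_jp_{j-1},\qquad\alpha_{j+1}=k_{j,j}/k_{j+1,j+1},\tag{12}$$

and the zeros of $p_j$ sum to $\beta_0+\dots+\beta_{j-1}$. Note that $\alpha_{j+1}=\int(\theta-\frac12)p_jp_{j+1}w_0\le\frac12$.

Rakhmanov's theorem states that $\alpha_j\to1/4$ and $\beta_j\to1/2$ whenever $w_0>0$ almost everywhere on $(0,1)$ [Rakhmanov (1983), Máté, Nevai and Totik (1985)]. Together with the location of the zeros, this gives

$$k_{j,j}=4^je^{o(j)},\qquad|k_{j,j-i}|\le\binom jik_{j,j},\qquad\sup_{(0,1)}|p_j|\le k_{j,j}.\tag{13}$$

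Put $f(x)=f(x;g)$, $\mu_x=\int\theta^xCg$ and $\omega_x=\mu_x/q(x)$. Then $f(x)=q(x)\mu_x$ and $b^x/M\le\mu_x\le1/q(0)$. For a polynomial $Q=\sum c_x\theta^x$ let $\lambda[Q](x)=c_x/q(x)$. Thus $\lambda[p_j]=\lambda_j$ and $E\lambda[Q]^2=\sum c_x^2\omega_x$.

**Lemma 1** *For $x\le y$ and $j\le m$,*

$$c\prod_{i=x+1}^y\frac{\Lambda r_i^2}4\le\frac{\omega_y}{\omega_x}\le K\prod_{i=x+1}^y4r_i^2,\tag{14}$$

$$c\Lambda^j\le\sigma_j^2\le K\Lambda^{j-m}\sigma_m^2,\qquad\sigma_{j+1}\le Kr_{j+1}\sigma_j,\qquad v_j\ge c\sigma_j^2.\tag{15}$$

PROOF. Increasing functions of $\theta$ are positively correlated, so $\mu_y\mu_0\ge\mu_x\mu_{y-x}$. Hence $cb^{y-x}\le\mu_y/\mu_x\le1$, and (14) follows from (4).

The ratios $|k_{j,x}|/k_{j,j}$ are the elementary symmetric functions of the zeros of $p_j$. The $j$ largest zeros of $p_{j+1}$ dominate those of $p_j$, and $k_{j+1,j+1}\ge2k_{j,j}$. Therefore $|k_{j+1,x+1}|\ge2|k_{j,x}|$, and

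$$\sigma_m^2\ge4^{m-j}\sum_xk_{j,x}^2\omega_{x+m-j}\ge c\Lambda^{m-j}\sigma_j^2.$$

As $c\le\sigma_0^2\le K$, this proves the first part of (15). By (14), $E\lambda[\theta p_j]^2\le Kr_{j+1}^2\sigma_j^2$. The second part now follows from (12) and $\inf_{j\ge1}\alpha_j>0$.

The third part holds for large $j$ because $h_j^2\le M^2$. For the remaining $j$, the Cauchy–Schwarz inequality gives $h_j^2\le\sigma_j^2P(X_1\le j)$, so that $v_j\ge f(j+1)\sigma_j^2$. □

Under (6) we have $\nu_j/\log j\to\infty$ and $\nu_j=o(\rho_j)$. We then put $d_m=\max_{j\le m}(j+2\nu_j)$, so that $m\le d_m\le2m$ for large $m$.

**Lemma 2** *We have $N\to\infty$, $N=O(\log n)$ and $\log n=O(N\log N)$. For large $n$,*

$$\Lambda^N\le\sigma_N^2/n\le n^3,\qquad nf(x)\ge\Lambda^N\quad\forall x\le N+1.$$

*Under (6) the last bound also holds for all $x\le d_N$.*

PROOF. Since $q(x)\le e^{o(x)}$, the number $N$ is finite and $4^N\le ne^{o(N)}$. Clearly $N\to\infty$. The ratio $q(N)/q(N+1)$ is bounded by a power of $N$, so the maximality of $N$ gives $nq(N)=4^Ne^{o(N)}$. Also $\log(1/q(N))=O(N\log N)$. This proves the first assertions.

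We claim that $q(x)\ge q(N)e^{-o(N)}$ uniformly over the stated range. For $x\le N+1$ this follows from (4). If $N<x\le j+2\nu_j$ with $j\le N$, then $j\ge N/2$ and $x\le 2j$ for large $n$. Hence

$$\log\{q(N)/q(x)\}\le2\nu_j\log(Kr_j^2)=o(j/r_j)\log(Kr_j^2)=o(N).$$

It follows that $nf(x)\ge(4b)^Ne^{-o(N)}$. Finally, by (13),

$$n(4b)^Ne^{-o(N)}\le k_{N,N}^2\omega_N\le\sigma_N^2\le64^Ne^{o(N)}/q(N)\le n^{3+o(1)}.\qquad\square$$

For large $n$ we have $R_m\ge v_N/n>R_0$ whenever $m\ge N$, so $m_n^*<N$. Also every function $u$ that is constant on $\{x>N\}$ satisfies

$$\sup u^2\le n\Lambda^{-N}Eu^2.\tag{16}$$

Expanding the moments and using (16), we get

$$E\xi_j^4\le4\sigma_j^4/n^2,\qquad E\hat\sigma_j^4\le2\sigma_j^4,\qquad\forall j\le N.\tag{17}$$

**Lemma 3** *For large $n$, all $-1\le l<m\le N$, all real $t$ and all $\eta>0$,*

$$P\Big(\Big|\sum_{l<j\le m}\xi_j^2-t\Big|\le\eta\sigma_m^2/n\Big)\le K(\eta^{1/2}+N^2\Lambda^{-N/2}).$$

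PROOF. We use the theorem of Bentkus (2003). If $Y_1,\dots,Y_n$ are i.i.d. in $\mathbb R^d$ with mean zero and identity covariance, then the probability that $n^{-1/2}\sum Y_i$ lies in a given convex set is within $400d^{1/4}E|Y_1|^3/\sqrt n$ of the standard normal probability.

The functions $\lambda_j$, $l<j\le m$, are linearly independent and vanish at $N+1$. Their covariance matrix is therefore nonsingular. Let $Y_1$ be the standardized vector of their values at $X_1$. Applying (16) to its linear combinations gives $|Y_1|^2\le n\Lambda^{-N}$. Hence the error of normal approximation is at most $400(N+1)^{5/4}\Lambda^{-N/2}$.

The event in question corresponds to a difference of two nested convex sets, so it remains to treat Gaussian $\xi_j$. In that case the sum is $z\chi_1^2$ plus an independent variable, where $z\ge v_m/n\ge c\sigma_m^2/n$ is the largest eigenvalue of the covariance matrix. A $\chi_1^2$ variable falls in an interval of length $y$ with probability at most $\sqrt y$. □

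PROOF OF PROPOSITION 1. It suffices to consider large $j$. For complex $s$, termwise bounds in (7) and in the complementary binomial sum give

$$|\varphi_j|\le|1-s^2|^{\nu_j}\ \text{ if }\Re s\le0,\qquad|1-\varphi_j|\le|1-s^2|^{\nu_j}\ \text{ if }\Re s\ge0.$$

Also $|\varphi_j|\le4^{\nu_j}$ if $|s|\le1$.

For $\theta\in[0,1]$ we have $a^2\le s<1$. Hence $\sum_ie_{j,i}^2\le(1-a^4)^{2\nu_j}$, which is negligible. Since $Eu_j-h_j=\sum_{i>j}e_{j,i}h_i$, the first assertion follows. Next,

$$u_j=\lambda[\varphi_jp_j]-\sum_{i\le j}e_{j,i}\lambda_i.$$

By (15) the last sum has second moment at most $\varepsilon_j\sigma_j^2$. Writing $\varphi_jp_j=\sum_{x\le2j}c_x\theta^x$, we must show that $\sum c_x^2\omega_x\le\varepsilon_j\sigma_j^2$.

STEP 1. Put $t_-=2ar_j$ and $t_+=r_j/(2a)$. We show that

$$\max_{|z|=t}|\varphi_j(z)p_j(z)|\le\varepsilon_j|p_j(-t)|,\qquad\forall t\in[t_-,t_+].\tag{18}$$

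Let $z=-te^{i\psi}$ with $|\psi|\le\pi$. For $\theta\in(0,1)$ we have $|z-\theta|^2=(t+\theta)^2-2t\theta(1-\cos\psi)$. The zeros of $p_j$ sum to at least $j/4$, and $t/(t+1)^2\ge c/r_j$. Multiplying over the zeros gives

$$|p_j(z)|\le|p_j(-t)|\exp\{-c\rho_j(1-\cos\psi)\}.$$

At $\psi=0$ we have $s\in[-1/2,-a^2]$. So there is a $\psi_0>0$, depending only on $a$, such that $\Re s<0$ and $|1-s^2|\le1-a^4/2$ for $|\psi|\le\psi_0$. On this arc $|\varphi_j|$ is negligible. Off the arc we use $|s|\le1$ and the fact that $4^{\nu_j}e^{-c\rho_j}$ is negligible. This proves (18).

STEP 2. Call $y\le j$ *central* for $t$ if it maximizes $|k_{j,y}|t^y$. For such $y$ and $t\in[t_-,t_+]$, Cauchy's inequality and (18) give $|c_x|\le(j+1)\varepsilon_j|k_{j,y}|t^{y-x}$. Since $k_{j,y}^2\omega_y\le\sigma_j^2$, it suffices to find, for each $x\le2j$, such a pair $(t,y)$ with

$$\omega_xt^{2(y-x)}\le K\omega_y.\tag{19}$$

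Let $y_-\le y_+$ be central for $t_-$ and $t_+$. By Newton's inequalities $|k_{j,x}|$ is log-concave in $x$. Hence each $x\in[y_-,y_+]$ is central for some $t\in[t_-,t_+]$, and we may take $y=x$.

If $x>y_+$, take $(t_+,y_+)$. Then (19) follows from (14), because $2r_{2j}\le t_+$.

If $x<y_-$, take $(t,y)=(t_-,y_-)$. By (14) it is enough that the geometric mean of $r_{x+1},\dots,r_y$ be at least $2t_-=D^{-4}r_j$. This is clear if $t_-\le1/2$. Otherwise either $y=j$, or centrality and the location of the zeros give

$$\frac12<\Big|\frac{k_{j,y}}{k_{j,y+1}}\Big|\le\frac{y+1}{j-y}.$$

In both cases $y\ge j/4$, so $r_y\ge D^{-2}r_j$. Now $r_i\ge D^{-\lceil\log_2(y/i)\rceil}r_y$, and the average of $\lceil\log_2(y/i)\rceil$ over $1\le i\le y$ is at most $\sum_{k\ge0}2^{-k}=2$. Thus the geometric mean of $r_1,\dots,r_y$ is at least $D^{-4}r_j$. By monotonicity, so is that of $r_{x+1},\dots,r_y$. □

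Assume (6) until the proof of Theorem 3. Let $\hat f$ be the empirical frequency function and put

$$\Omega_m=\{|\hat f(x)-f(x)|\le m\sqrt{f(x)/n}\ \text{ for all }x\le d_m\}.$$

For large $m\le N$, Lemma 2 and Chernoff's bound give $P(\Omega_m^c)\le6me^{-m^2/3}$. On $\Omega_m$, every $u$ supported in $[0,d_m]$ satisfies

$$(P_nu-Eu)^2\le3m^3Eu^2/n,\qquad|P_nu^2-Eu^2|\le m\Lambda^{-m/2}Eu^2\le\tfrac12Eu^2.\tag{20}$$

**Lemma 4** *For large $m\le N$ and all $0\le l<m$, on $\Omega_m$ both*

$$|(U_m-U_l)-(L_m-L_l)|\quad\text{and}\quad|(V_m-V_l)-(R_m-R_l)|$$

*are at most $\varepsilon_m(T_l+\sigma_m^2/n)$.*

PROOF. Put $Z_j=\tilde h_j-h_j$. We always have $|Z_j|\le|\xi_j|+\tau_j$. For $j\le m/2$, (15) and (20) therefore give $Z_j^2\le Km^4\Lambda^{-m/2}\sigma_m^2/n$.

For $m/2<j\le m$, (20) gives $\tau_j^2\ge m^4\sigma_j^2/(32n)\ge\xi_j^2$. Thus $h_j$ lies in the interval defining $\tilde h_j$, and $|Z_j|\le|P_nu_j-h_j|$. By Proposition 1 and (20), $Z_j^2\le\varepsilon_m(T_j+\sigma_m^2/n)$.

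Consequently, with sums over $l<j\le m$,

$$\sum Z_j^2\le\varepsilon_m(T_l+\sigma_m^2/n),\qquad\sum\hat h_j^2\le2T_l+Km^3\sigma_m^2/n.$$

The two differences in the lemma equal

$$-2\sum\hat h_jZ_j\qquad\text{and}\qquad\sum\{(\hat\sigma_j^2-\sigma_j^2+h_j^2)/n-2h_jZ_j-Z_j^2\}.$$

Now use the Cauchy–Schwarz inequality, (20), and $\sum h_j^2\le M^2\le K\Lambda^{-m}\sigma_m^2$. □

For a large integer $J$, let $F_J$ be the event that, for every $m\in[J,N]$, the event $\Omega_m$ occurs and

$$\xi_m^2>m^{-6}\sigma_m^2/n,\qquad|L_m-L_l|>m^{-6}\sigma_m^2/n\quad\forall l<m.$$

Since $L_m-L_l=\sum_{l<j\le m}(\xi_j^2-h_j^2)$, Lemma 3 gives

$$P(F_J^c)\le K\sum_{m\ge J}m^{-2}+KN^4\Lambda^{-N/2}\le K/J\tag{21}$$

for $n\ge n_0(J)$, where $K$ does not depend on $J$. The loss $L_0$ is bounded, while on $F_J$ we have $L_m\ge\xi_N^2>N^{-6}\Lambda^N$ for $m\ge N$. Hence for large $n$, on $F_J$, the infimum $L^\circ$ is attained and all minimizers are less than $N$. Let $m^\circ$ be the smallest.

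PROOF OF THEOREM 1. We first compare the two benchmarks. Let $m$ be the least index with $\sum_{j\le m}v_j/n\ge R^*/2$. For large $n$ we have $m\le N$, and $\sigma_m^2/n\ge cR^*$ by (15). If $l<m$ then $L_l\ge T_l\ge R^*/2$. If $l\ge m$ then $L_l\ge\xi_m^2$. By Lemma 3,

$$P(L^\circ\le\eta R^*)\le K\eta^{1/2}+o(1),\qquad0<\eta<1/2.\tag{22}$$

In particular $R^*\le KEL^\circ$ for large $n$.

Fix $\delta\in(0,1/2)$. Take $J$ so large that (20) and Lemma 4 apply for $m\ge J$, with $\varepsilon_m\le\min\{\delta,(m+1)^{-7}/2\}$. Put

$$W=\sum_{m\le N}I\{m<J\text{ or }\Omega_m\text{ fails}\}\sum_{j\le m}(\xi_j^2+\tau_j^2+\pi_j).$$

By (15) and (17), the inner sum has $L^2(P)$ norm at most $K(m+1)^4\sigma_m^2/n$. By (15), $\sigma_m^2\le e^{Km\log m}$ for $m\ge2$. The Cauchy–Schwarz inequality and the bound on $P(\Omega_m^c)$ then give $EW\le K_J/n$.

Let $l\le N$ be any, possibly random, index. We claim that

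$$(1-\delta)L_{\hat m}\le(1+\delta)L_l+2\pi_l+4W/\delta.\tag{23}$$

We may assume $l\ne\hat m$. Let $l'<m$ be the indices $l,\hat m$ in increasing order, and put $\Delta=2|\sum_{l'<j\le m}\hat h_jZ_j|$. The definition of $\hat m$ gives

$$L_{\hat m}+\pi_{\hat m}\le L_l+\pi_l+\Delta.$$

If $m\ge J$ and $\Omega_m$ occurs, Lemma 4 and (20) give

$$\Delta\le\delta T_{l'}+\pi_m\le\delta(L_l+L_{\hat m})+\pi_l+\pi_{\hat m}.$$

Otherwise we use $\sum_{l'<j\le m}\hat h_j^2\le2(L_l+L_{\hat m})$ to get

$$\Delta\le\frac\delta2\sum_{l'<j\le m}\hat h_j^2+\frac2\delta\sum_{l'<j\le m}Z_j^2\le\delta(L_l+L_{\hat m})+4W/\delta.$$

This proves (23).

On $F_J$ take $l=m^\circ$. If $l\ge J$ then $\pi_l\le2\xi_l^2/J\le2L^\circ/J$, and otherwise $\pi_l\le W$. Off $F_J$ take $l=m_n^*$. By (15) and (17), $L_{m_n^*}+\pi_{m_n^*}$ has $L^2(P)$ norm at most $KR^*$. Thus (21) and (23) give, for $n\ge n_0(J)$,

$$EL_{\hat m}\le(1+4\delta+8/J)EL^\circ+KJ^{-1/2}R^*+K_{J,\delta}/n.$$

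Here $K$ is free of $J$ and $\delta$. Since $R^*\le KEL^\circ$, taking $\delta$ small and then $J$ large proves (10) for large $n$. For the remaining $n$ the loss $L_{\hat m}$ is bounded, and we enlarge the constant.

Finally, $nR^*\ge\min(nT_j,v_j)$ for every $j$. If $h$ is not a polynomial, this shows that $nR^*\to\infty$. Then (10) gives $E(L_{\hat m}-L^\circ)=o(R^*)$. The last two assertions follow from (22) and $EL^\circ\le R^*$. □

PROOF OF THEOREM 2. Here constants may depend on $g$ and $\kappa$, but not on $J$. Take $J$ so large that (11) holds for $j\ge J$.

(a) Since $EL^\circ\le R^*\to0$ and $T_J>0$, we have $P(F_J\cap\{m^\circ<J\})\to0$. We work on $F_J\cap\{m^\circ\ge J\}$, where the minimizer is unique by the definition of $F_J$. Write $j=m^\circ$.

If $j+\kappa\le N$, then (11), the inequality $L_j\le L_{j+\kappa}$ and (20) give

$$j^{-\kappa}T_j\le T_j-T_{j+\kappa}\le\sum_{i\le j+\kappa}\xi_i^2\le Kj^3\sigma_{j+\kappa}^2/n.$$

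If $j+\kappa>N$, then $T_j\le M^2\le K\sigma_{j+\kappa}^2/n$ by Lemmas 1 and 2. By (15), the ratio $\sigma_{j+\kappa}/\sigma_j$ is bounded by a power of $j$. In both cases, for a constant $\kappa'$,

$$L^\circ\le Kj^{\kappa'}\sigma_j^2/n.\tag{24}$$

Suppose $\hat m\ne j$. Let $l<m$ be these two indices in increasing order, and put $G=L_{\hat m}-L^\circ$. Then $T_l\le L^\circ+G$. The definition of $\hat m$ and Lemma 4 give

$$G\le\pi_j+\varepsilon_m(L^\circ+G+\sigma_m^2/n).$$

By (15) and (20),

$$\pi_j\le Kj^{-7}\Lambda^{j-m}\sigma_m^2/n\le Km^{-7}\sigma_m^2/n.$$

With (24) this yields $G\le Km^{-7}\sigma_m^2/n$. But $G>m^{-6}\sigma_m^2/n$ on $F_J$, a contradiction if $J$ is large. Hence the probability that the event in (a) fails has upper limit at most $K/J$. Let $J\to\infty$.

(b) Let $S_g$ be the set of $n$ such that $|R_m-R_l|\le m^{-6}v_m/n$ for some $m\ge2$ and $l<m$. For a given pair put $v=\sum_{l<j\le m}v_j$ and $H=T_l-T_m$. The inequality implies $|v-nH|\le m^{-6}v$, which is impossible if $H=0$. If $H>0$, it holds for at most $1+2m^{-6}v/H$ integers, each at least $v/(2H)$. Their reciprocals sum to at most

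$$2H/v+4m^{-6}\le K\Lambda^{-m}+4m^{-6}.$$

This is summable over all pairs, so $\sum_{n\in S_g}1/n<\infty$.

As in (a), $m_n^*\to\infty$. With $j=m_n^*$ we have $j^{-\kappa}T_j\le\sum_{i\le j+\kappa}v_i/n$, and hence $R^*\le Kj^{\kappa'}\sigma_j^2/n$. Suppose that $F_J$ occurs, $j\ge J$ and $\tilde m\ne j$. Put $m=\max(\tilde m,j)$ and $G=R_{\tilde m}-R^*$. Lemma 4 gives $G\le\varepsilon_m(R^*+G+\sigma_m^2/n)$, so $G$ is at most a negligible multiple of $v_m/n$. For large $J$ this forces $n\in S_g$. Now apply (21) and let $J\to\infty$. □

PROOF OF THEOREM 3. (a) Since $R^*\ge v_0/n\ge c/n$, it suffices to consider large $n$. Let $A$ be the event that $\xi_j^2\le20\sigma_j^2n^{-1}\log n$ and $\hat f(j)\ge f(j)/2$ for all $j\le N$. We have $\Lambda^{-N}\log n\to0$. Bernstein's inequality with (16), and Chernoff's bound with Lemma 2, show that each condition fails with probability at most $n^{-9}$. Thus $P(A^c)\le n^{-8}$. By (17) and Lemma 2, $EL_{\check m}I_{A^c}\le K/n$.

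Put $y_j=120\,\hat\sigma_j^2n^{-1}\log n$ and $l=m_n^*$. On $A$ we have $y_j\ge3\xi_j^2$. If $\check m>l$ then, summing over $l<j\le\check m$,

$$3\sum\xi_j^2\le\sum y_j\le\sum\hat h_j^2\le2T_l+2\sum\xi_j^2,$$

so that $L_{\check m}\le3L_l$. If $\check m<l$ then $\sum_{\check m<j\le l}\hat h_j^2\le\sum_{j\le l}y_j$, so that $L_{\check m}\le2L_l+2\sum_{j\le l}y_j$. By (15), $E\sum_{j\le l}y_j\le KR^*\log n$. This proves (a).

(b) We use a two point argument in the manner of Brown and Low (1996). Let $g_0=c_0C/w$ be the density in the statement, and compute $\omega_x$ and $\sigma_m$ under $g_0$. Put

$$Q_m=k_{m,m}^2\omega_m,\qquad\bar\rho=\max_{x\le2m}\rho_x,\qquad\Gamma=e^{4\bar\rho},\qquad I_x=\int\theta^xp_mw_0.$$

By (13) and (14),

$$\sigma_m^2\le KQ_m\sum_{i\le m}\binom mi^2\prod_{x=m-i+1}^m\frac{4\rho_x^2}{x^2}\le KQ_m\sum_i\frac{(2\bar\rho)^{2i}}{(i!)^2}\le K\Gamma Q_m.\tag{25}$$

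We have $I_x=0$ for $x<m$. Divide $\theta^{m+i}$ by $p_m/k_{m,m}$. The quotient is the complete symmetric polynomial of degree $i$ in $\theta$ and the $m$ zeros of $p_m$, and the remainder is orthogonal to $p_m$. Hence $0\le I_{m+i}\le\binom{m+i}i/k_{m,m}$. By (14),

$$\sum_x\frac{I_x^2}{\omega_x}\le\frac K{Q_m}\sum_{i\ge0}\frac1{(i!)^2}\prod_{x=m+1}^{m+i}4\rho_x^2\le\frac{K\Gamma}{Q_m}.\tag{26}$$

In the last step, the terms with $i>m$ are at most $(K\log2i)^{2i}/(i!)^2$ and so have a bounded sum.

Let $m$ be the largest index with $Q_m\le n^{1-\beta/2}$. Since $r_x\to\infty$, we have $j^{-1}\log Q_j\to\infty$. Hence $m\to\infty$ and $m=o(\log n)$. Also $Q_{m+1}/Q_m\le Kr_{m+1}^2$. It follows that

$$Q_m=n^{1-\beta/2+o(1)},\qquad k_{m,m}=n^{o(1)},\qquad\Gamma=(\log n)^{o(1)}.$$

If $\rho_x$ is bounded, so is $\Gamma$. For a small constant $\eta>0$ put

$$t^2=\frac{\eta Q_m\log n}{n\Gamma}=n^{-\beta/2+o(1)},\qquad g_1=g_0\{1+t(p_m-\bar p)\},\qquad\bar p=\int p_mg_0.$$

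By (13), $g_0/2\le g_1\le3g_0/2$ for large $n$, so $g_1\in\mathcal G$. Moreover $d=\|g_1-g_0\|\ge c_0t$. The functions $h$ for $g_0$ and $g_1$ are polynomials of degrees $0$ and $m$. By (15) and (25),

$$R^*(g_0)\le K/n,\qquad R^*(g_1)+n^{-\beta}\le K\Gamma Q_m/n.$$

By (26), the chi-square divergence of $f(\cdot\,;g_1)$ from $f(\cdot\,;g_0)$ is

$$\chi^2=t^2\Big(c_0^2\sum_xI_x^2/\omega_x-\bar p^{\,2}\Big)\le K\eta\,n^{-1}\log n.$$

Choose $\eta$ so that $(1+\chi^2)^n\le n^{\beta/4}$.

Given an estimator $\hat g$, let $B=\{\|\hat g-g_0\|\ge d/2\}$. If $P_{g_1}(B)\le1/2$, the risk at $g_1$ is at least $d^2/8$. The ratio in the definition of $\Pi_n(\beta)$ is then at least $c\,\Gamma^{-2}\log n$ at $g_1$. If $P_{g_1}(B)>1/2$, the Cauchy–Schwarz inequality gives $P_{g_0}(B)\ge n^{-\beta/4}/4$. The ratio at $g_0$ is then at least $n^{\beta/4+o(1)}$.

Hence $\Pi_n(\beta)\ge c\,\Gamma^{-2}\log n$ for large $n$. Together with (a), this proves (b). □
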